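# Efficient Estimation of Treatment Effects in Priority Queues with Arbitrary Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Programs that ration a service through tiered waitlists can be evaluated by randomizing applicants into tiers. The resulting treatments are dependent, because applicants compete for the same slots. Lee, Sundberg, Welle and Wilder (2026) showed that iid variance formulas survive this dependence when arrival times are independent of covariates, the budget is proportional to enrollment, and the numbers of queues and allocation rounds are fixed. We develop a theory that needs none of these conditions. First, we bound the distance between any priority-queue allocation and an independent one in finite samples, at a rate that is sharp in the worst case. Second, under an overlap condition, we give a doubly robust estimator of the average treatment effect that is efficient under either exogenous or endogenous arrivals. Its usual confidence interval remains valid when the outcome model is wrong. Third, for a constant effect under endogenous arrivals, we improve on the variance of the queue-based instrumental variable estimator, by a factor that can be arbitrarily large. Local minimax lower bounds for the dependent experiment show that our variances are optimal.

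## 1 Introduction

Housing, child care and home care programs commonly keep several waitlists, ranked by priority and served in order of arrival. A lottery for the service itself is often unacceptable in such programs. Lee, Sundberg, Welle and Wilder (2026), henceforth LSWW, proposed randomizing the waitlist that each applicant joins and leaving the service rule alone.

Their central result (Theorem 5) states that, under exogenous arrivals, the doubly robust estimator of the average treatment effect (ATE) has the same limiting variance as with independent treatments. Their Theorem 6 is the counterpart for an instrumental variable (IV) estimator of a constant effect under endogenous arrivals. Both theorems fix the number of queues $K$ and the number of rounds $\tau$. Both also require that the budget track enrollment and that arrival times be independent of covariates. This excludes seasonal applicant pools, uneven funding, fine priority scores, and vacancies that are filled one at a time.

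We make three contributions. First, we show that every priority-queue allocation of $n$ units agrees with an independent allocation on all but an expected fraction $O(\sqrt{\min(K,\tau)/n})$ of them. If arrivals are independent of covariates, the fraction is also $O(n^{-1/3})$, whatever $K$ and $\tau$ are (Theorem 1).

Second, we prove a finite-sample iid approximation for a doubly robust estimator built on leave-one-out propensities (Theorem 2, our main result). Under an overlap condition, it attains the variance in LSWW's Theorem 5 without their restrictions on arrivals and budgets. It also estimates the ATE efficiently when arrivals are endogenous. For LSWW's own estimator we give a finite-sample bound that implies their theorem (Theorem 3), and we show that its conclusion can fail once arrivals depend on covariates.

Third, we lower the variance in LSWW's Theorem 6 and prove that no further reduction is possible (Theorems 4 and 6, Corollary 1). The resulting design problems remain convex.

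**Relevant literature:** The model is that of LSWW, who build on Wilder and Welle (2025). Abdulkadiroğlu et al. (2017) and Munro (2025) study causal inference in centralized allocation through large-market limits with finitely many cutoffs. Our Theorems 1–4 do not assume that such a limit exists. Coupling a constrained sample with an independent one goes back to Hájek (1960). Inclusion probabilities computed given all other units are used in priority sampling (Duffield et al., 2007; Ting, 2017). Our treatment of cross terms starts from a deletion argument familiar from the analysis of leave-one-out estimates (Rogers and Wagner, 1978).

Borusyak and Hull (2025) show that an instrument can be strengthened by incorporating each unit's exposure to the shocks and then recentering. Our constant-effect estimator applies this principle to arrival times, using an estimating equation of the type in Robins et al. (1992). Our lower bounds follow the approach of Armstrong (2022) to dependent designs. The main new ingredient is the control of queue-induced dependence in Theorem 1.

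## 2 Setup and leave-one-out propensities

There are $n\ge2$ iid units $(A,X,Y^0,Y^1)\sim\mathcal P$ with square-integrable potential outcomes. The arrival time $A\in(0,1]$ has a continuous distribution function $F$. Each unit independently draws a queue $Q\in\{1,\dots,K\}$ with probabilities $\theta(X)$. We write $\Theta_k=\theta_1+\dots+\theta_k$ and $p_k=\mathbb P(Q=k)$, discard queues with $p_k=0$, and call $V=(A,Q)$ the unit's *position*.

Let $0=t_0<t_1<\dots<t_\tau=1$. Round $s\ge1$ takes place at date $t_s$ and offers a nonrandom number $b_s$ of slots. Waiting units are served in *priority order*: by queue index, and then by arrival time. Unserved units keep waiting and unused slots expire. The indicator $Z$ records whether a unit is ever served, and we observe $(X,V,Z,Y)$ with $Y=Y^Z$. Unless stated otherwise, $\mathcal P$, $\theta$, $K$, $\tau$, the dates and the budgets may all vary with $n$.

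We handle two regimes together through an adjustment variable $W$:

- With **arbitrary arrivals**, we take $W=(X,A)$.
- With **exogenous arrivals**, meaning $A\perp(Y^0,Y^1)\mid X$, we may take $W=X$.

In both cases $V\perp(Y^0,Y^1)\mid W$. Let $\mu_z(W)$ and $\sigma_z^2(W)$ be the conditional mean and variance of $Y^z$, and let $\pi_n(W)=\mathbb P(Z=1\mid W)$. The *leave-one-out propensity* of unit $i$ is
$$
e_i=\mathbb P\{Z_i=1\mid W_i,(V_j)_{j\ne i}\}.
$$
For $W=(X,A)$ it equals $\sum_k\theta_k(X_i)Z_i^k$, where $Z_i^k$ is found by replaying the allocation with unit $i$ placed in queue $k$. This requires no knowledge of $\mathcal P$. For $W=X$, one also averages over the law of $A$ given $X_i$, which must then be known. LSWW's estimators similarly take $\pi_n$ as known.

Following LSWW, we assume that fitted functions such as $\widehat\mu_z$ come from an independent sample. We condition on that sample and treat them as nonrandom and square-integrable. Limit statements for fits that converge only in probability follow by passing to subsequences.

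## 3 How close is the allocation to an independent one?

Arrival times are recorded, so endogeneity can be handled by adjusting for them.

**Lemma 1.** *In either regime, $Z\perp(Y^0,Y^1)\mid W$. Hence the conditional law of $Y^z$ given $W$ is identified wherever $0<\pi_n(W)<1$.*

This is elementary, and the real difficulty is the dependence across units. Let $\Lambda\ge1$ be the smallest constant such that $\mathbb P(A\in E,Q=k)\le\Lambda\,\mathbb P(A\in E)\,p_k$ for all $E$ and $k$. Define
$$
\varepsilon_n=\min\left\{(K/n)^{1/2},\ (\tau/n)^{1/2},\ (\Lambda/n)^{1/3}\right\}.
$$
Thus $\varepsilon_n\to0$ as soon as any one of $K$, $\tau$, $\Lambda$ is $o(n)$. If $A\perp X$ then $\Lambda=1$. In general $\Lambda\le\sup_{k,x}\theta_k(x)/p_k$, which the designer controls.

**Theorem 1 (Decoupling).** *There is a universal constant $C$ with the following property. Every instance admits a nonrandom set of positions $D$ such that $Z_i^\circ=\mathbb 1(V_i\in D)$ and $e_i^\circ=\mathbb P(Z_i^\circ=1\mid W_i)$ satisfy (a) and (b).*

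*(a) $\mathbb P(Z_i\ne Z_i^\circ)\le C\varepsilon_n$.*

*(b) Let $f_i(e)=f(W_i,Y_i^0,Y_i^1;e)$ be bounded by $L_i$ and $L_i$-Lipschitz in $e\in[0,1]$, where $L_i=L(W_i,Y_i^0,Y_i^1)$ is square-integrable. For every $\kappa>0$,*
$$
\frac1n\,\mathbb E\Big[\sum_{i=1}^n\big\{f_i(e_i)(Z_i-e_i)-f_i(e_i^\circ)(Z_i^\circ-e_i^\circ)\big\}\Big]^2\le C\big[\kappa^2\varepsilon_n+\mathbb E\{L^2\mathbb 1(L>\kappa)\}\big].
$$

*(c) Conversely, for all integers $m\ge2$ and $b\ge4096$, there is an instance with $K=\tau=m$ and $n=2mb$ in which every rule applied separately to each unit has $\mathbb P(Z_i\ne Z_i^\circ)\ge\sqrt{m/n}/32$.*

Part (a) alone does not justify inference. Even for fixed $K$, about $\sqrt n$ treatments may differ, which is enough to change a limiting variance. Part (b) shows that centering at $e_i$ cancels these differences.

Two facts drive the proof. A new applicant displaces at most one other applicant. Moreover, only applicants on the boundary of the served set can be displaced, and this boundary is small. Part (c) shows that the conclusion $\mathbb P(Z_i\neq Z_i^\circ)\to0$ can fail when $K$ and $\tau$ are both proportional to $n$.

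## 4 How accurately can treatment effects be estimated?

Estimating the ATE requires overlap. We use a condition stated directly in terms of the design and the budget.

**Assumption 1 (Overlap).** There are constants $\gamma,\eta>0$, not depending on $n$, and indices $k_0<k_1<K$ such that $\Theta_{k_0}(X)\ge\gamma$ and $\Theta_{k_1}(X)\le1-\gamma$ almost surely, and for $0\le s\le\tau$,
$$
\sum_{r>s}b_r\ge(1+\eta)\,n\,\mathbb P(Q\le k_0,A>t_s),\qquad
\sum_{r\le s}b_r\le(1-\eta)\,n\,\mathbb P(Q\le k_1,A\le t_s).
$$

In words, the budget covers the expected demand of the top queues, it runs out before the bottom queues, and every applicant has a chance of joining either group. The budget path is otherwise free.

**Estimation of the ATE:** Let $[e]=\min\{\max(e,\gamma),1-\gamma\}$. We estimate $\psi=\mathbb E(Y^1-Y^0)$ by $\widehat\psi=n^{-1}\sum_i\phi_i$, where
$$
\phi_i=\widehat\mu_1(W_i)-\widehat\mu_0(W_i)+\frac{Z_i\{Y_i-\widehat\mu_1(W_i)\}}{[e_i]}-\frac{(1-Z_i)\{Y_i-\widehat\mu_0(W_i)\}}{1-[e_i]}.
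$$
Let $\widehat s^{\,2}$ be the sample variance of the $\phi_i$. Put $R^z=Y^z-\widehat\mu_z(W)$ and $R=|R^0|+|R^1|$, and define
$$
\phi_i^\circ=Y_i^1-Y_i^0+\left(\frac{R_i^1}{[e_i^\circ]}+\frac{R_i^0}{1-[e_i^\circ]}\right)(Z_i^\circ-e_i^\circ).
$$
The $\phi_i^\circ$ are iid with mean $\psi$. When $e_i^\circ\in[\gamma,1-\gamma]$, they are the usual doubly robust scores of the independent experiment. The variance bound of Hahn (1998) for a propensity function $\pi$ is
$$
\mathbb V(\pi)=\mathbb E\left\{\frac{\sigma_1^2(W)}{\pi(W)}+\frac{\sigma_0^2(W)}{1-\pi(W)}\right\}+\operatorname{Var}\{\mu_1(W)-\mu_0(W)\}.
$$

**Theorem 2 (Main theorem).** *Suppose Assumption 1 holds. In either regime:*

*(a) There is $C=C(\gamma,\eta)$ such that, for all $n$ and all $\kappa>0$,*
$$
\mathbb E\Big\{\sqrt n(\widehat\psi-\psi)-\frac1{\sqrt n}\sum_{i=1}^n(\phi_i^\circ-\psi)\Big\}^2\le C\big[\kappa^2\varepsilon_n+\mathbb E\{R^2\mathbb 1(R>\kappa)\}\big].
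$$

*(b) Suppose $\varepsilon_n\to0$, and that $(Y^z)^2$ and $\widehat\mu_z(W)^2$ are uniformly integrable over $n$. Then $n\,\mathbb E(\widehat\psi-\psi)^2=\operatorname{Var}(\phi^\circ)+o(1)$. If $\liminf\operatorname{Var}(\phi^\circ)>0$, then $\sqrt n(\widehat\psi-\psi)/\widehat s\rightsquigarrow\mathcal N(0,1)$.*

*(c) If in addition $\|\widehat\mu_z-\mu_z\|_2\to0$ for $z=0,1$, then $\operatorname{Var}(\phi^\circ)=\mathbb V([\pi_n])+o(1)$.*

For $W=X$, this is the variance in LSWW's Theorem 5. For $W=(X,A)$, it gives inference on the ATE under arbitrary endogeneity and arbitrary effect heterogeneity. Part (b) allows incorrect outcome models, including $\widehat\mu_z=0$. It also needs only second moments, whereas LSWW's normality result assumes fourth moments.

**Estimation with marginal propensities:** Assumption 1 is not implied by the positivity condition of LSWW. The next result covers all of their setting. Let $\widehat\psi^{\rm DR}$ be their estimator, which is $\widehat\psi$ with $W=X$ and with $\pi_n(X_i)$ in place of $[e_i]$. Let
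$$
g=\frac{\widehat\mu_1-\mu_1}{\pi_n}+\frac{\widehat\mu_0-\mu_0}{1-\pi_n}.
$$

**Theorem 3.** *Suppose arrivals are exogenous and $\gamma\le\pi_n(X)\le1-\gamma$. For all $n$, $K$, $\tau$ and budgets,*
$$
\Big|\sqrt{n\operatorname{Var}(\widehat\psi^{\rm DR})}-\sqrt{\mathbb V(\pi_n)}\Big|\le2\|g\|_2+2\big\|\mathbb E\{g(X)\mid V\}\big\|_\infty .
$$
*The last norm is at most $\|g\|_\infty$. If $A\perp X$, it is also at most $\|g\|_2/\min_k\sqrt{p_k}$.*

Together with Theorem 5 below, this implies LSWW's Theorem 5 and removes its conditions on the budget and on $\tau$. Section 5.2 shows that the second term cannot be dropped.

**Estimation of a constant effect:** Now suppose $\mu_1(W)-\mu_0(W)=\psi$ almost surely. Let $\widehat\omega_i(e)=1/\{(1-e)\widehat\sigma_1^2(W_i)+e\,\widehat\sigma_0^2(W_i)\}$, and define
$$
\widehat\psi_Z=\frac{\sum_i\widehat\omega_i(e_i)(Z_i-e_i)\{Y_i-\widehat\mu_0(W_i)\}}{\sum_i\widehat\omega_i(e_i)(Z_i-e_i)Z_i},
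\qquad
\mathbb I(\pi)=\mathbb E\left\{\frac{\pi(1-\pi)}{(1-\pi)\sigma_1^2+\pi\sigma_0^2}\right\}.
$$
Assumption 1 is not needed here.

**Theorem 4.** *In the constant-effect model, suppose $\varepsilon_n\to0$, $\liminf\mathbb I(\pi_n)>0$, and the $(Y^z)^2$ are uniformly integrable. Suppose $\sigma_z^2$ and $\widehat\sigma_z^2$ take values in a fixed compact subset of $(0,\infty)$, and that $\widehat\mu_0$ and $\widehat\sigma_z^2$ are $L_2$-consistent. Then*
$$
\sqrt{n\,\mathbb I(\pi_n)}\,(\widehat\psi_Z-\psi)\rightsquigarrow\mathcal N(0,1).
$$

**Limiting propensities:** To compare variances and plan experiments, we need the limit of $\pi_n$. For $k=0,\dots,K$, set
$$
\ell_{k,n}=\min_{0\le s\le\tau}\Big\{\mathbb P(Q\le k,A\le t_s)+\frac1n\sum_{r>s}b_r\Big\}.
$$

**Theorem 5.** *Fix $\mathcal P$, $\theta$ and $K$, and suppose $\ell_{k,n}\to\ell_k$ for each $k$. There are cutoffs $a_k$ with $\mathbb P(Q=k,A\le a_k)=\ell_k-\ell_{k-1}$, and $Z^\infty=\mathbb 1(A\le a_Q)$ satisfies $\mathbb P(Z\ne Z^\infty)\to0$. In particular, $\pi_n(W)\to\pi(W):=\mathbb P(Z^\infty=1\mid W)$ in $L_1$.*

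The hypothesis holds if the dates are fixed and each $b_s/n$ converges. It always holds along a subsequence. Under LSWW's assumptions, with overall budget fraction $\beta$, we get $\ell_k=\min(\beta,p_1+\dots+p_k)$ and recover the formula in their Theorem 4. In the setting of Theorem 5, the variances in Theorems 2 and 4 converge to $\mathbb V(\pi)$ and $1/\mathbb I(\pi)$.

**Lower bounds:** These limits are optimal for the dependent experiment itself.

**Theorem 6.** *In the setting of Theorem 5, consider either of two cases.*

*(i) Effects are unrestricted, $\gamma\le\pi(W)\le1-\gamma$, and $B=\mathbb V(\pi)$.*

*(ii) The constant-effect model holds, the $\sigma_z^2$ are bounded away from zero, the conditional fourth central moments of $Y^z$ are bounded, and $B=1/\mathbb I(\pi)<\infty$.*

*For every $B'<B$, the model contains a path $\mathcal P_h$, with $\mathcal P_0$ observationally equivalent to $\mathcal P$, along which every sequence of estimators $T_n$ satisfies*
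$$
\sup_{H\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in H}\ n\,\mathbb E_{\mathcal P_{h/\sqrt n}}\{T_n-\psi(\mathcal P_{h/\sqrt n})\}^2\ge B'.
$$

We can now compare with the IV estimator. Suppose $Y^1-Y^0=\psi$. The limiting instrument of LSWW is $\zeta=\mathbb E(Z^\infty\mid X,Q)-\mathbb E(Z^\infty\mid X)$. Their Theorem 6 gives the variance $1/\mathbb I_{\rm IV}$, where $\mathbb I_{\rm IV}=\mathbb E\{\zeta^2/\operatorname{Var}(Y^0\mid X)\}$. Let $\alpha_k=(\ell_k-\ell_{k-1})/p_k$.

**Corollary 1.** *In the setting of Theorem 5, take $W=(X,A)$, and suppose $Y^1-Y^0=\psi$ and $\sigma_0^2$ is bounded away from zero. Then $\mathbb I(\pi)\ge\mathbb I_{\rm IV}$.*

*Suppose also that LSWW's assumptions hold, that queue $k$ is partially served, and that $\operatorname{Var}(Y^0\mid X,A)=\operatorname{Var}(Y^0\mid X)=\sigma^2$. Then*
$$
\mathbb I(\pi)-\mathbb I_{\rm IV}=\sigma^{-2}\alpha_k(1-\alpha_k)\,\mathbb E[\theta_k(X)\{1-\theta_k(X)\}].
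$$
*If moreover $\beta<p_1$, then $\mathbb I(\pi)=(p_1/\beta)\,\mathbb I_{\rm IV}$.*

LSWW's instrument is optimal among functions of $(X,Q)$, so there is no contradiction. The gain comes from the arrival time, which reveals whose treatment the queue draw can change.

**Design optimization:** Suppose the planner assumes $A\perp X$ and fixes $(p_k)$. For any budget path, the $\alpha_k$ then do not otherwise depend on $\theta$. They are nonincreasing, because $\ell_{k,n}$ is a concave function of $p_1+\dots+p_k$. Set $\alpha_0=1$, $\alpha_{K+1}=0$ and $\Theta_0=0$. Then $\pi(X,A)=\Theta_k(X)$ on the event $\alpha_{k+1}<F(A)\le\alpha_k$.

Under a common upper bound on the conditional variances, the worst-case design problems for endogenous arrivals are therefore
$$
\max_\theta\sum_{k=1}^{K-1}(\alpha_k-\alpha_{k+1})\,\mathbb E\{\Theta_k(1-\Theta_k)\}
\quad\text{and}\quad
\min_\theta\sum_{k=1}^{K-1}(\alpha_k-\alpha_{k+1})\,\mathbb E\frac1{\Theta_k(1-\Theta_k)} .
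$$
The first is for a constant effect and is concave in $\theta$. The second is for the ATE when $\alpha_1=1$ and $\alpha_K=0$, and is convex. LSWW's linear constraints on queue shares and utility apply unchanged.

## 5 Worked examples

### 5.1 Gains in efficiency

Take uniform queue probabilities, a proportional budget and $\sigma^2=1$. Corollary 1 gives the following limiting variances for a constant effect.

| Queues | Budget $\beta$ | LSWW's IV estimator | $\widehat\psi_Z$ |
|---|---|---|---|
| 3 | 50% | 6 | 4.5 |
| 2 | 25% | 16 | 8 |
| 2 | 10% | 100 | 20 |

### 5.2 Covariate-dependent arrivals

The condition $A\perp X$ cannot simply be deleted from LSWW's Theorem 5. Let $n$ be even, $\tau=1$, $b_1=n/2$, $K=3$ and $\theta_k\equiv1/3$. Let $X=A$ be uniform, and let $Y^0=Y^1$ be an independent standard normal variable. Arrivals are exogenous, and $1/4\le\pi_n\le3/4$ for large $n$.

Let $J=[\frac12-n^{-1/4},\frac12+n^{-1/4}]$. The fits $\widehat\mu_0=0$ and $\widehat\mu_1=\pi_n\mathbb 1_J$ are $L_2$-consistent, and $g=\mathbb 1_J$. Conditioning on the positions gives
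$$
n\operatorname{Var}(\widehat\psi^{\rm DR})=\mathbb V(\pi_n)+\frac1n\operatorname{Var}\sum_{i:A_i\in J}\{Z_i-\pi_n(X_i)\}.
$$
Here $Z^\infty=\mathbb 1(Q=1)+\mathbb 1(Q=2,A\le\frac12)$. By Hoeffding's inequality, $Z_i=Z_i^\infty$ for all $A_i\notin J$, except with probability $O(e^{-c\sqrt n})$. Outside that exceptional event, the sum equals
$$
\Big(\frac n2-\sum_iZ_i^\infty\Big)+\sum_i\mathbb 1_J(A_i)\{Z_i^\infty-\pi_n(X_i)\}.
$$
The two terms have variances $n/4$ and $O(n^{3/4})$. Hence $n\operatorname{Var}(\widehat\psi^{\rm DR})=\mathbb V(\pi_n)+\frac14+o(1)$. Assumption 1 holds with $\gamma=\eta=1/4$, so with the same fits our estimator attains $\mathbb V(\pi_n)+o(1)$.

## 6 Conclusion

Once treatments are centered at their leave-one-out propensities, a priority-queue experiment can be analyzed with iid methods even when the applicant pool and the budget change over time. Using recorded arrival times protects against endogeneity and recovers information that the queue instrument discards.

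We retain two restrictions from LSWW: outcomes depend only on whether treatment is received, and outcome models are fitted on independent data. We have also not determined whether the $n^{-1/3}$ rate in Theorem 1 is sharp when $\Lambda$ is bounded.

## References

Abdulkadiroğlu, A., Angrist, J., Narita, Y., and Pathak, P. (2017). Research design meets market design. *Econometrica*, 85.

Armstrong, T. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Borusyak, K. and Hull, P. (2025). Optimal formula instruments. NBER Working Paper 33594.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Duffield, N., Lund, C., and Thorup, M. (2007). Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 54.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66.

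Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 5.

Lee, J., Sundberg, J., Welle, P., and Wilder, B. (2026). Learning treatment effects during resource allocation via priority-queue randomization. arXiv:2605.25169.

Munro, E. (2025). Causal inference under interference through designed markets. arXiv:2504.07217.

Robins, J., Mark, S., and Newey, W. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. *Biometrics*, 48.

Rogers, W. and Wagner, T. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 6.

Ting, D. (2017). Adaptive threshold sampling. arXiv:1708.04970.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

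Wilder, B. and Welle, P. (2025). Learning treatment effects while treating those in need. *ACM Conference on Economics and Computation*.

## Appendix A: Proofs

Write $U^z=Y^z-\mu_z(W)$ and $\mathcal H=\sigma\{(W_i,V_i):i\le n\}$. Given $\mathcal H$, the pairs $(Y_i^0,Y_i^1)$ are independent, each with its conditional law given $W_i$.

Given all the $(W_i,Y_i^0,Y_i^1)$, the positions are independent. We write $\mathbb E_i$ for integration over $V_i$ alone under this conditional law. Thus $e_i=\mathbb E_iZ_i$ and $e_i^\circ=\mathbb E_iZ_i^\circ$. By Jensen's inequality,
$$
\mathbb E|e_i-e_i^\circ|\le\mathbb P(Z_i\ne Z_i^\circ),\qquad \mathbb E|\pi_n(W_i)-e_i^\circ|\le\mathbb P(Z_i\ne Z_i^\circ).\tag{1}
$$

A superscript $-j$ refers to the system with unit $j$ deleted and the budgets unchanged. We use the Efron–Stein inequality in the form $\operatorname{Var}(T)\le\sum_j\mathbb E(T-T^{-j})^2$, which holds whenever $T^{-j}$ does not depend on unit $j$ (Boucheron et al., 2013, Theorem 3.1).

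### A.1 Proof of Lemma 1

The variable $Z_i$ is a function of $(V_1,\dots,V_n)$. This vector is independent of $(Y_i^0,Y_i^1)$ given $W_i$. Hence the law of $Y^z$ given $W$ equals that of $Y$ given $W$ and $Z=z$, wherever the latter is defined. ∎

### A.2 Proof of Theorem 1

We need two lemmas. The first is deterministic and describes who can displace whom. The second constructs $D$ and bounds the size of the boundary.

A unit's *entry round* is the first $s$ with $t_s\ge A$. Write $i\prec j$ if $i$ is ahead of $j$ in priority order and its entry round is no later. This is a strict partial order. Each queue is a chain, and so is each entry round. Also, $Q_i\le Q_j$ and $A_i<A_j$ together imply $i\prec j$. Let $w$ be the size of the largest antichain among the $n$ units.

For $i\neq j$, let $I_{ij}=Z_j^{-i}-Z_j$. Let $M_{ij}$ indicate that, in the system without $i$, unit $j$ is served and has no served successor under $\prec$. Let $B_j$ indicate that, in the full system, $j$ is either a minimal unserved unit or a served unit with at most one served successor.

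**Lemma 2.**

*(a) $I_{ij}\in\{0,1\}$ and $\sum_{j\ne i}I_{ij}\le Z_i$.*

*(b) If $i\prec j$ and $j$ is served, then $i$ is served.*

*(c) $I_{ij}\le M_{ij}\le B_j$ and $\sum_jB_j\le3w$.*

*Proof.* (a) Run the systems with and without $i$, one slot at a time. We claim that the waiting list of the larger system always consists of the other list plus at most one extra unit.

Arrivals preserve this property, since the lists agree until $i$ arrives. If the extra unit is not first in line, both systems serve the same unit. If it is first, the larger system serves it, and the unit served by the smaller system, if any, becomes the new extra unit. This proves the claim. At the end, the unserved set of the larger system is that of the smaller plus at most one unit, which gives (a).

(b) When $j$ is served, $i$ has already entered and has higher priority. So $i$ cannot still be waiting.

(c) Suppose $I_{ij}=1$. If $j$ had a served successor in the system without $i$, that successor would also be displaced, by (b). This contradicts (a), so $M_{ij}=1$.

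Now suppose $M_{ij}=1$. If $j$ is served in the full system, its only possible served successor is $i$. If $j$ is not served, then by (a) unit $i$ is served and no other status changes. By (b) all predecessors of $j$ are then served, so $j$ is a minimal unserved unit. In both cases $B_j=1$.

Finally, each of the following sets is an antichain: the minimal unserved units, the served units with no served successor, and the served units with exactly one served successor. ∎

**Lemma 3.** *There is a nonrandom $D$ with $\mathbb E\sum_i|Z_i-Z_i^\circ|+\mathbb Ew\le Cn\varepsilon_n$.*

*Proof.* We may assume $\varepsilon_n\le1$. Partition the positions into $d$ classes, each ordered either by priority or by arrival time. Let $T_c$ be the number of served units in class $c$. By Lemma 2(a), deleting one unit changes the vector $(T_c)$ by at most $\sqrt2$ in Euclidean norm. Summing the Efron–Stein inequality over classes gives $\sum_c\operatorname{Var}(T_c)\le2n$.

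Since $F$ is continuous, class $c$ has an initial segment $D_c$ with $n\mathbb P(V\in D_c)=\mathbb ET_c$. Let $D=\bigcup_cD_c$, and let $N_c$ count the units in $D_c$. Then $\sum_c\operatorname{Var}(N_c)\le n$, so by Cauchy–Schwarz
$$
\mathbb E\sum_c|T_c-N_c|\le(1+\sqrt2)\sqrt{dn}.\tag{2}
$$

*The bounds in $K$ and $\tau$.* Take the classes to be the queues, or the entry rounds, in priority order. By Lemma 2(b), the served units form an initial segment of each class. Hence $\sum_i|Z_i-Z_i^\circ|=\sum_c|T_c-N_c|$. Also $w\le\min(d,n)\le\sqrt{dn}$.

*The bound in $\Lambda$.* Here we may assume $\Lambda\le n$. Let $m=\lceil(\Lambda^2n)^{1/3}\rceil\le n$, and split time into $m$ consecutive *columns* of probability $1/m$ each.

Group consecutive queues into *rows*, starting a new row whenever the next queue would bring the row's probability above $1/m$. Any two adjacent rows have total probability above $1/m$, so there are at most $2m$ rows. Call a row *light* if it contains more than one queue. A light row has probability at most $1/m$, so each of its cells has probability at most $\Lambda/m^2$.

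Let $N^*$ be the largest number of units in any collection of at most $3m$ light cells. The variances of the cell counts sum to at most $n$. Applying Cauchy–Schwarz to the centered counts gives
$$
\mathbb EN^*\le3\Lambda n/m+\sqrt{3mn}.
$$

Use the rows as classes, ordered by arrival time. Let $s_r$ be the last column that contains a served unit in some row $r'\ge r$, with $s_r=0$ if there is none. The sequence $s_r$ is nonincreasing. In row $r$, units in columns after $s_r$ are unserved. Units in columns before $s_{r+1}$ are served, by Lemma 2(b). At most $\sum_r(s_r-s_{r+1}+1)\le3m$ cells remain.

In a row with one queue, the served set is already an initial segment. So the served sets differ from initial segments in at most $N^*$ units overall. They therefore differ from the initial segments of sizes $T_c$ in at most $2N^*$ units, and
$$
\sum_i|Z_i-Z_i^\circ|\le2N^*+\sum_c|T_c-N_c|.
$$

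An antichain has at most one unit in each single-queue row. Within an antichain, a unit in a later row arrives earlier. Its occupied cells $(r,s)$ therefore have distinct values of $r-s$, so there are at most $3m$ of them. Thus $w\le2m+N^*$.

By (2) and the choice of $m$, both expectations are $O(\Lambda^{1/3}n^{2/3})$. Choosing the best of the three constructions proves the lemma. ∎

*Proof of Theorem 1(a).* This follows from Lemma 3 and exchangeability. ∎

*Proof of Theorem 1(b).* Let $H_i$ be the $i$th summand. Define $H_i^{-j}$ by replacing $(Z_i,e_i)$ with $(Z_i^{-j},\mathbb E_iZ_i^{-j})$. We have $\mathbb E_iH_i=\mathbb E_iH_i^{-j}=0$, and $H_i^{-j}$ does not depend on $V_j$. Therefore, for $i\ne j$,
$$
\mathbb E(H_iH_j)=\mathbb E\{(H_i-H_i^{-j})(H_j-H_j^{-i})\}.
$$
For $z,z'\in\{0,1\}$ and $e,e'\in[0,1]$,
$$
|f_i(e)(z-e)-f_i(e')(z'-e')|\le L_i(|z-z'|+2|e-e'|).\tag{3}
$$
Put $J_{ji}=I_{ji}+2\mathbb E_iI_{ji}\in[0,3]$. Then $|H_i-H_i^{-j}|\le L_iJ_{ji}$, and so
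$$
|\mathbb E(H_iH_j)|\le\mathbb E(L_iL_jJ_{ji}J_{ij}).\tag{4}
$$

*A bound for general $L$.* Use $2L_iL_jJ_{ji}J_{ij}\le L_j^2J_{ji}^2+L_i^2J_{ij}^2$. By Lemma 2(a), the sum of (4) over $i\neq j$ is at most
$$
3\sum_j\sum_{i\ne j}\mathbb E(L_j^2J_{ji})=9\sum_j\mathbb E\Big(L_j^2\sum_{i\ne j}I_{ji}\Big)\le9n\,\mathbb EL^2 .
$$
Since $|H_i|\le2L_i$, we obtain
$$
\mathbb E\Big(\sum_iH_i\Big)^2\le13n\,\mathbb EL^2.\tag{5}
$$

*A bound for $L\le\kappa$.* Let $G_{ij}=M_{ij}+2\mathbb E_jM_{ij}$. This variable does not depend on $V_i$. By Lemma 2(c), $J_{ij}\le G_{ij}\le B_j+2\mathbb E_jB_j$. Hence
$$
\mathbb E(J_{ji}J_{ij})\le\mathbb E(J_{ji}G_{ij})=3\,\mathbb E(I_{ji}G_{ij})\le3\,\mathbb E\{I_{ji}(B_j+2\mathbb E_jB_j)\}.
$$
Summing over $i$ and then over $j$ gives at most $9\sum_j\mathbb EB_j\le27\,\mathbb Ew$. By (1) and (3), $\mathbb EH_i^2\le2\kappa\,\mathbb E|H_i|\le6\kappa^2\mathbb P(Z_i\ne Z_i^\circ)$. Lemma 3 now gives
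$$
\mathbb E\Big(\sum_iH_i\Big)^2\le C\kappa^2n\varepsilon_n.\tag{6}
$$

To finish, apply (6) to $f_i\mathbb 1(L_i\le\kappa)$ and (5) to $f_i\mathbb 1(L_i>\kappa)$. The same split shows that $\mathbb EH_i^2$ is also bounded by the right side of Theorem 1(b). ∎

*Proof of Theorem 1(c).* Let $X=A$ be uniform, $t_s=s/m$ and $b_s=b$. Send the entrants of round $s$ to queue $m+1-s$. Let $N_s$ be their number and $T_s$ the number of them served.

New entrants outrank everyone already waiting, so $T_s\ge\min(N_s,b)$. Also $\sum_sT_s\le mb$. The variable $N_s$ has mean $2b$ and variance at most $2b$, so $\mathbb P(N_s<b)\le2/b$. Thus
$$
\mathbb E\sum_s|T_s-b|\le2\sum_s\mathbb E(b-N_s)_+\le4m .
$$

Under a rule applied separately to each unit, the corresponding count $T_s^\circ$ is binomial with success probability at most $1/2$. If $|\mathbb ET_s^\circ-b|\ge b/2$, then $\mathbb E|T_s^\circ-b|\ge b/2$. Otherwise its variance $v$ is at least $b/4$, and its fourth central moment is at most $3v^2+v\le4v^2$. Hölder's inequality then gives $\mathbb E|T_s^\circ-\mathbb ET_s^\circ|\ge\sqrt v/2$, and hence $\mathbb E|T_s^\circ-b|\ge\sqrt b/8$. Therefore
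$$
n\,\mathbb P(Z_i\ne Z_i^\circ)\ge m(\sqrt b/8-4)\ge m\sqrt b/16\ge\sqrt{mn}/32 .\qquad∎
$$

### A.3 Proof of Theorem 2

We first show that clipping the propensities has little effect. Let $\rho(e)=1-e/[e]$, $\rho_i=\max\{|\rho(e_i)|,|\rho(1-e_i)|\}$, and $r_i^2=\mathbb E(R_i^2\mid W_i)$. In this subsection, constants depend only on $(\gamma,\eta)$.

**Lemma 4.** *Under Assumption 1, $\mathbb E\rho_i\le C/n$, and for every $\kappa>0$,*
$$
\frac1n\,\mathbb E\Big(\sum_i\rho_ir_i\Big)^2\le C\big[\kappa^2/n+\mathbb E\{R^2\mathbb 1(R>\kappa)\}\big].
$$

*Proof.* Fix $i\ne j$. For a set of positions $S$, let $x(S)=n\mathbb P(V\in S)$, and let $N(S)$ count the units other than $i,j$ in $S$. Consider the two nested families $\{Q\le k_0,A>t\}$ and $\{Q\le k_1,A\le t\}$, indexed by $t\in[0,1]$. Put $u(a)=\min\{F(a),1-F(a)\}$. Let $\chi(a)$ indicate that some $S$ in these families satisfies
$$
x(S)\ge\gamma n\,u(a)\quad\text{and}\quad|N(S)-x(S)|\ge\eta\,x(S)-1 .
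$$

For an integer $h\geq 0$, the sets of one family with $x(S)\in[h,h+1]$ lie between two fixed sets whose $x$-values are also in $[h,h+1]$. Moreover $|\mathbb EN(S)-x(S)|\le2$. Bernstein's inequality for these two sets bounds the probability of such a deviation by $Ce^{-ch}$. Summing over $h\ge\lfloor\gamma nu(a)\rfloor$ gives
$$
\mathbb E\chi(a)\le q(a):=\min\{1,Ce^{-cnu(a)}\}.
$$
Since $u(A)$ is uniform on $[0,1/2]$, we have $\mathbb E\sqrt{q(A)}\le C/n$.

We claim that if $\chi(A_i)=0$, then $i$ would be served in every queue $k\le k_0$ and in no queue $k>k_1$, whatever $V_j$ is.

Suppose first that $i$ joins a queue $k\le k_0$ and is never served. Let $s\ge0$ be the last round after which nobody waits in queues $1,\dots,k_0$. Then $t_s<A_i$. Every later slot goes to a unit other than $i$ in $S=\{Q\le k_0,A>t_s\}$. Thus $N(S)+1\ge\sum_{r>s}b_r\ge(1+\eta)x(S)$. Also $x(S)\ge\gamma n\{1-F(A_i)\}$, so $\chi(A_i)=1$.

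Suppose next that $i$ joins a queue $k>k_1$ and is served in round $s$. Then $t_s\geq A_i$, and all units in $S=\{Q\le k_1,A\le t_s\}$ have been served by that round. Thus $N(S)\le\sum_{r\le s}b_r\le(1-\eta)x(S)$. Also $x(S)\ge\gamma nF(A_i)$, so again $\chi(A_i)=1$.

The claim shows that both $e_i$ and $1-e_i$ are at least $\gamma\{1-\mathbb E_i\chi(A_i)\}$. Since $\gamma\le1/2$, it follows that $\rho_i\le\mathbb E_i\chi(A_i)$, and likewise for $j$. Therefore $\mathbb E\rho_i\le\mathbb Eq(A)\le C/n$ and
$$
\mathbb E(\rho_i^2r_i^2)\le\mathbb E\{q(A)r^2\}=\mathbb E\{q(A)R^2\}.
$$
The process $\chi$ is independent of units $i$ and $j$. Conditional independence of $V_i$ and $V_j$, followed by Cauchy–Schwarz twice, gives
$$
\mathbb E(\rho_i\rho_jr_ir_j)\le\mathbb E\{\chi(A_i)\chi(A_j)r_ir_j\}\le\big[\mathbb E\{\sqrt{q(A)}\,r\}\big]^2\le\frac Cn\,\mathbb E\{\sqrt{q(A)}\,R^2\}.
$$
Sum these bounds, and split the last expectation at $R=\kappa$. ∎

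*Proof of Theorem 2.* (a) Let $f_i(e)=R_i^1/[e]+R_i^0/(1-[e])$, which satisfies the hypothesis of Theorem 1(b) with $L=R/\gamma^2$. Direct expansion gives
$$
\phi_i=Y_i^1-Y_i^0+f_i(e_i)(Z_i-e_i)+\xi_i,\qquad\xi_i=-\rho(e_i)R_i^1+\rho(1-e_i)R_i^0 .
$$
Thus $\phi_i-\phi_i^\circ=H_i+\xi_i$, and Theorem 1(b) controls $\sum_iH_i$.

Given $\mathcal H$, the variable $\xi_i$ has $L_2$ norm at most $\rho_ir_i$. Minkowski's inequality gives $\mathbb E(\sum_i\xi_i)^2\le\mathbb E(\sum_i\rho_ir_i)^2$. Lemma 4 and $1/n\le\varepsilon_n$ complete the proof of (a).

(b) Take $\kappa=\varepsilon_n^{-1/4}$. By uniform integrability the bound in (a) tends to zero, which gives the statement on mean squared error. The variables $(\phi^\circ)^2$ are uniformly integrable. Hence the Lindeberg central limit theorem applies to the $\phi_i^\circ$, and their sample variance is $\operatorname{Var}(\phi^\circ)+o_{\mathbb P}(1)$.

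The bounds on $\mathbb EH_i^2$ and $\mathbb E(\rho_i^2r_i^2)$ above give $\mathbb E(\phi_i-\phi_i^\circ)^2\to0$. So $\widehat s^{\,2}=\operatorname{Var}(\phi^\circ)+o_{\mathbb P}(1)$ as well, and Slutsky's lemma applies.

(c) We have $|e_i-[e_i]|\le\rho_i$. By Lemma 4 and (1), both $e^\circ-[e^\circ]$ and $e^\circ-\pi_n$ tend to zero in probability. Consistency of the fits and uniform integrability then show that $\phi^\circ$ is within $o(1)$, in $L_2$, of
$$
\mu_1-\mu_0+\frac{Z^\circ U^1}{[e^\circ]}-\frac{(1-Z^\circ)U^0}{1-[e^\circ]} .
$$
The variance of this variable is
$$
\operatorname{Var}(\mu_1-\mu_0)+\mathbb E\left\{\frac{e^\circ\sigma_1^2}{[e^\circ]^2}+\frac{(1-e^\circ)\sigma_0^2}{(1-[e^\circ])^2}\right\}=\mathbb V([\pi_n])+o(1).
$$
The argument also shows that, under Assumption 1, any $L_1$ limit of $\pi_n$ takes values in $[\gamma,1-\gamma]$. ∎

### A.4 Proof of Theorem 3

We use LSWW's decomposition
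$$
\widehat\psi^{\rm DR}=\frac1n\sum_i\Big\{\mu_1-\mu_0+\frac{ZU^1}{\pi_n}-\frac{(1-Z)U^0}{1-\pi_n}\Big\}_i-\frac1n\sum_i\{Z_i-\pi_n(X_i)\}g(X_i).
$$
Conditioning on $\mathcal H$ shows that the first average has variance exactly $\mathbb V(\pi_n)/n$. With $\bar g(V)=\mathbb E\{g(X)\mid V\}$, the second sum equals
$$
\sum_iZ_i\{g(X_i)-\bar g(V_i)\}+\sum_iZ_i\bar g(V_i)-\sum_i\pi_n(X_i)g(X_i).
$$

Given the positions, the first term is a sum of independent centered variables. The third is an iid sum. Each has variance at most $n\|g\|_2^2$. By Lemma 2(a), deleting one unit changes the middle term by at most $2\|\bar g\|_\infty$. By Efron–Stein, its variance is at most $4n\|\bar g\|_\infty^2$. The triangle inequality for standard deviations gives the bound.

If $A\perp X$, then $|\bar g(a,k)|=|\mathbb E(g\theta_k)|/p_k\le\|g\|_2/\sqrt{p_k}$. ∎

### A.5 Proof of Theorem 4

In this proof, let $R^z=Y^z-z\psi-\widehat\mu_0(W)=U^z+\mu_0-\widehat\mu_0$. The squares of these variables are uniformly integrable. The numerator of $\widehat\psi_Z-\psi$ is $\sum_i\widehat\omega_i(e_i)(Z_i-e_i)R_i^{Z_i}$. For $z\in\{0,1\}$,
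$$
(z-e)R^z=(z-e)\{(1-e)R^1+eR^0\}+e(1-e)(U^1-U^0).
$$

We replace $(Z_i,e_i)$ by $(Z_i^\circ,e_i^\circ)$ in each of the two parts. The functions $\widehat\omega_i$ are uniformly bounded and uniformly Lipschitz. So Theorem 1(b) applies to the first part with $L=C(|R^0|+|R^1|)$, and the replacement costs $o_{\mathbb P}(\sqrt n)$.

In the second part, the replacement errors are independent and centered given $\mathcal H$. Their sum has second moment at most $Cn\,\mathbb E\{|e_i-e_i^\circ|^2(U_i^1-U_i^0)^2\}$, which is $o(n)$ by (1).

The numerator is therefore $\sum_i\widehat\omega_i(e_i^\circ)(Z_i^\circ-e_i^\circ)R_i^{Z_i^\circ}+o_{\mathbb P}(\sqrt n)$. These summands are iid and centered, with uniformly integrable squares. By consistency of the fits, their variance is
$$
\mathbb E\,\frac{e^\circ(1-e^\circ)^2\sigma_1^2+(1-e^\circ)(e^\circ)^2\sigma_0^2}{\{(1-e^\circ)\sigma_1^2+e^\circ\sigma_0^2\}^2}+o(1)=\mathbb I(e^\circ)+o(1)=\mathbb I(\pi_n)+o(1).
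$$
By Theorem 1(a), (1) and the law of large numbers, the denominator divided by $n$ is $\mathbb I(\pi_n)+o_{\mathbb P}(1)$. The Lindeberg theorem and Slutsky's lemma finish the proof. ∎

### A.6 Proof of Theorem 5

We start from the waiting-list recursion also used by LSWW. The number of units waiting in queues $1,\dots,k$ after round $s$ satisfies $\nu_s=(\nu_{s-1}+n_s-b_s)_+$, where $n_s$ counts the new entrants to these queues. Hence $\nu_\tau=\max_{0\le s\le\tau}\sum_{r>s}(n_r-b_r)$. The number served from these queues is therefore
$$
T_{\le k}=\min_{0\le s\le\tau}\Big[\#\{i:Q_i\le k,A_i\le t_s\}+\sum_{r>s}b_r\Big].
$$
By the Glivenko–Cantelli theorem, $T_{\le k}/n\to\ell_k$ in probability. In particular $0\le\ell_k-\ell_{k-1}\le p_k$, so $a_k$ exists by continuity of $F$.

Within queue $k$, both $Z$ and $Z^\infty$ select an initial segment in arrival order. The number of disagreements there is
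$$
\big|T_{\le k}-T_{\le k-1}-\#\{i:Q_i=k,A_i\le a_k\}\big|=o_{\mathbb P}(n).
$$
Sum over $k$, and apply bounded convergence and exchangeability. ∎

### A.7 Proof of Theorem 6

We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Suppose the log likelihood ratio of $\mathcal P_{h/\sqrt n}$ to $\mathcal P_0$ is $h\Delta_n-h^2I/2+o_{\mathbb P}(1)$, with $\Delta_n\rightsquigarrow\mathcal N(0,I)$ and $I>0$. Suppose also that $\psi(\mathcal P_h)$ has derivative $\dot\psi$ at zero. Then the risk in Theorem 6 is at least $\dot\psi^2/I$.

We may take $Y^0$ and $Y^1$ independent given $W$, since this does not change the law of the data. Choose bounded functions $v(W)$ and $v_z(W,Y^z)$ with $\mathbb Ev=0$ and $\mathbb E(v_z\mid W)=0$. Define $\mathcal P_h$ by multiplying the law of $W$ by $1+hv$, and the law of $Y^z$ given $W$ by $1+hv_z$. The law of $V$ given $W$ is unchanged, and $V$ remains independent of the outcomes given $W$.

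Treatments are functions of the positions, so the likelihood ratio of the data is
$$
\prod_i\Big\{1+\frac{h\,v(W_i)}{\sqrt n}\Big\}\Big\{1+\frac{h\,v_{Z_i}(W_i,Y_i)}{\sqrt n}\Big\}.
$$
Expand its logarithm to second order, and replace $(Z_i,Y_i)$ by $(Z_i^\infty,Y_i^{Z_i^\infty})$. In the linear term, the errors are independent and centered given $\mathcal H$, so their total has second moment $O\{\mathbb P(Z\ne Z^\infty)\}$. In the quadratic term, the error has $L_1$ norm of the same order. Both vanish by Theorem 5. The iid limit theorems now give the required expansion, with
$$
I=\mathbb E\{v^2+\pi v_1^2+(1-\pi)v_0^2\},\qquad\dot\psi=\mathbb E\{(\mu_1-\mu_0)v+U^1v_1-U^0v_0\}.
$$

In case (i), we may assume $B>0$. Take $(v,v_1,v_0)$ to be recentered truncations of $\mu_1-\mu_0-\psi$, $U^1/\pi$ and $-U^0/(1-\pi)$. As the truncation level grows, they converge in $L_2$, and both $I$ and $\dot\psi$ tend to $\mathbb V(\pi)$.

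In case (ii), let $u_z$ be $U^z$ clipped to $[-\kappa,\kappa]$ and recentered given $W$. Let $d_z=\mathbb E(U^zu_z\mid W)$. By the fourth-moment bound, $d_z$ and $\mathbb E(u_z^2\mid W)$ tend to $\sigma_z^2$ uniformly as $\kappa\to\infty$. With $\omega=1/\{(1-\pi)\sigma_1^2+\pi\sigma_0^2\}$, take
$$
v=0,\qquad v_1=(1-\pi)\,\omega\,\sigma_1^2\,u_1/d_1,\qquad v_0=-\pi\,\omega\,\sigma_0^2\,u_0/d_0 .
$$
Then $\mathbb E(U^1v_1-U^0v_0\mid W)=1$. So $\mathcal P_h$ has constant effect $\psi+h$, and $\dot\psi=1$. Finally, $I\to\mathbb I(\pi)$ as $\kappa\to\infty$. ∎

### A.8 Proof of Corollary 1

Let $\xi=Z^\infty-\pi(X,A)$ and $\bar\sigma^2=\operatorname{Var}(Y^0\mid X)$. Since $\sigma_1=\sigma_0$, we have $\mathbb I(\pi)=\mathbb E(\xi^2/\sigma_0^2)$. Since $Q\perp A\mid X$, we have $\mathbb E(\xi\mid X,Q)=\zeta$ and $\mathbb E(\sigma_0^2\mid X,Q)\le\bar\sigma^2$. By Cauchy–Schwarz,
$$
\mathbb I_{\rm IV}^2=\{\mathbb E(\zeta\xi/\bar\sigma^2)\}^2\le\mathbb E(\zeta^2\sigma_0^2/\bar\sigma^4)\,\mathbb E(\xi^2/\sigma_0^2)\le\mathbb I_{\rm IV}\,\mathbb I(\pi).
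$$

Under LSWW's assumptions, $Z^\infty=\mathbb 1(Q<k)+\mathbb 1(Q=k)\,S$ almost surely, where $S=\mathbb 1(A\le a_k)$ is Bernoulli$(\alpha_k)$ and independent of $(X,Q)$. Thus
$$
\xi-\zeta=\{\mathbb 1(Q=k)-\theta_k(X)\}(S-\alpha_k).
$$
This variable is orthogonal to $\zeta$, which gives the formula for the difference.

If $\beta<p_1$, then $k=1$ and $\alpha_1=\beta/p_1$. In that case $\mathbb E\xi^2=\alpha_1\mathbb E\{\theta_1(1-\theta_1)\}$ and $\mathbb E\zeta^2=\alpha_1^2\,\mathbb E\{\theta_1(1-\theta_1)\}$, which gives the ratio. ∎
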